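\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Nec}[1]{\mathsf{Necessity}(#1)}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bX}{\mathbf{X}}

\title{Necessary Answers over Named Elections:\\
A Dichotomy for Conjunctive Queries under Pure Scoring Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A query about election winners and their relational context is
\emph{necessary} if it holds however the voters' partial preferences are
completed. We study Boolean queries built from winner atoms and ordinary
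relational atoms, over a fixed list of elections with one rule each. For
all pure positional scoring rules and all such conjunctive queries,
including those with self-joins and constants, we prove that necessity is
either in polynomial time or coNP-complete, and we give an explicit
criterion. The dichotomy extends to all unions of such queries under
plurality and veto. Under other pure rules it extends to unions in which
every winner atom that names a candidate is shared by all disjuncts.
Assuming the Exponential Time Hypothesis, it fails for unrestricted
unions. The tractable cases are solved by matroid intersection, and they
include queries that are easy for Borda but hard for $2$-approval.
\end{abstract}

\section{Introduction}\label{sec:intro}

Voters often compare only some of the candidates, so the outcome of an
election depends on preferences that have not been stated. Konczak and
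Lang~\cite{KL} proposed to ask who wins in all completions of the votes
and who wins in some. Kimelfeld, Kolaitis and Stoyanovich~\cite{KKS}
extended these questions to database queries that join the winners with
other data, such as party membership or endorsements. A Boolean query is
\emph{necessary} if every completion satisfies it.

The dichotomy of~\cite{KKS} concerns one election, the plurality rule, and
conjunctive queries with two winner atoms and no repeated ordinary
relation. Necessity is coNP-complete if the two winner variables are
connected in the query, and is tractable otherwise. The same paper gives a
query with three winner atoms that is hard for every strict scoring rule.
Kimelfeld, Kolaitis and Tibi~\cite{KKT} continued this study. They treated
unions of conjunctive queries and the veto rule, and showed that one winner
atom can already cause hardness under the other pure rules. To our
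knowledge, no classification of all conjunctive queries was known, for
plurality or for any other rule. We give one for all pure scoring rules and
any fixed number of elections, provided that the query names the elections
and assigns one rule to each.

\smallskip
\noindent\textbf{Motivating Example.}
Write $W(x)$ for ``$x$ is a winner.'' Under the Borda rule it is
coNP-complete to decide whether a Green candidate necessarily wins. Now ask
whether Ann and a Green candidate are necessarily both among the winners:
\[
q_1 = W(\mathtt{Ann})\land W(x)\land\mathrm{Green}(x).
\]
(Variables are existentially quantified throughout.) Necessity of $q_1$
turns out to be tractable under Borda, and coNP-complete under
$2$-approval. So the familiar division of the rules into plurality, veto and
the rest is too coarse.

Next, take three plurality elections with winner relations $W_1,W_2,W_3$,
and let
\[
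q_2=\big(W_1(x)\land W_3(x)\big)\lor\big(W_2(x)\land W_3(x)\big),
\qquad
q_3=q_2\lor\big(W_1(x)\land W_2(x)\big).
\]
No disjunct has two variables. Yet necessity is coNP-complete for $q_2$ and
tractable for $q_3$. So connectivity is not the only source of hardness in
a query.

\smallskip
\noindent\textbf{Contributions.}
Our main result, Theorem~\ref{thm:main}, is a dichotomy for all pure rules
and all \emph{admissible} unions of conjunctive queries in the above
setting. These include all conjunctive queries, all unions whose winner
atoms name no candidate, and all unions over plurality and veto elections.
Table~\ref{tab:cq} shows the special case of a conjunctive query over one
election.

Two further results complement the dichotomy. Theorem~\ref{thm:allhard}
shows that the hardness caused by the shape of a query persists for all
nontrivial scoring rules, pure or not, even if each voter leaves at most
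one pair uncompared. In particular, it lowers the three winner atoms
of~\cite{KKS} to two, which is optimal unless $\mathrm{P}=\mathrm{NP}$.
Theorem~\ref{thm:eth} shows that, under the Exponential Time Hypothesis,
the dichotomy cannot be extended to all unions and all pure rules at once.

\begin{table}[t]
\centering\small
\begin{tabular}{|p{7.2cm}|c|c|c|}
\hline
 & plurality, & other ledge-free & with a ledge\\
Reduced conjunctive query & veto & (e.g., Borda) & (e.g., $2$-approval)\\
\hline
No winner variable & P & P & P\\
\hline
Some winner variables, pairwise disconnected, and a winner atom that names
a candidate & P & P & coNP-c.\\
\hline
Some winner variables, pairwise disconnected, and no winner atom that names
a candidate & P & coNP-c. & coNP-c.\\
\hline
Two distinct connected winner variables & coNP-c. & coNP-c. & coNP-c.\\
\hline
\end{tabular}
\caption{Necessity over one election with a pure rule. A rule has a ledge
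if, in one of its vectors, a repeated score exceeds at least two entries.}
\label{tab:cq}
\end{table}

\section{Preliminaries}\label{sec:prelim}

\paragraph{Scoring rules.}
A \emph{positional scoring rule} $r$ gives $r(m,p)$ points to the candidate
in position $p$ of a ranking of $m$ candidates. Here
$r(m,1)\ge\dots\ge r(m,m)$ are nonnegative integers, computable in time
polynomial in $m$. The \emph{winners} are the candidates with the highest
total score. Every rule in this paper is \emph{nontrivial}, meaning that
$r(m,1)>r(m,m)$ for all large enough $m$. This covers the strict rules
of~\cite{KKS}. A rule is \emph{pure} if each of its vectors arises from the
previous one by inserting an entry. We call a rule \emph{plurality} if all
its vectors have the form $(\alpha,\beta,\dots,\beta)$, and \emph{veto} if
they all have the form $(\alpha,\dots,\alpha,\beta)$.

\paragraph{Partial profiles.}
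A \emph{vote} is a partial order on the candidates, and a \emph{partial
profile} is a list of votes. A \emph{completion} extends each vote to a
ranking. A candidate is a \emph{necessary winner} if it wins in all
completions, and a \emph{possible unique winner} if it is the only winner
in some completion. We use the following known results.

\begin{theorem}\label{thm:known}
Let $r$ be a positional scoring rule, and let a partial profile be given as
input.
\begin{enumerate}
\item[(a)] The necessary winners are computable in polynomial
time~\cite{KL,XC}.
\item[(b)] If $r$ is pure and is neither plurality nor veto, then deciding
whether a given candidate is a possible unique winner is
NP-complete~\cite{XC,BD,BR}; see \cite[Theorem~1]{IKrank}.
\item[(c)] Under plurality and veto, one can decide in polynomial time
whether some completion puts the score of each candidate in an interval
prescribed for that candidate~\cite[Lemma~4]{IKrank}.
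\item[(d)] For one vote and a fixed number of designated candidates, one can
decide in polynomial time whether some completion of the vote gives them
prescribed scores~\cite[Lemma~3]{IKtop}.
\end{enumerate}
\end{theorem}

The best position that a candidate $c$ can take in a vote is
$b(c)=|\{d: d\succeq c\}|$. In a completion, the voter \emph{demotes} $c$
if it gives $c$ fewer than $r(m,b(c))$ points. The \emph{maximum score} of
$c$ is its largest score over all completions. It is attained exactly when
no voter demotes $c$. The \emph{peak} of a profile is the largest maximum
score of any candidate.

\paragraph{Matroids.}
A \emph{matroid} is a nonempty, downward-closed family $\F$ of subsets of a
finite set, such that whenever $Y,Y'\in\F$ and $|Y|<|Y'|$, some
$y\in Y'\setminus Y$ has $Y\cup\{y\}\in\F$. Members of $\F$ are
\emph{independent}, and maximal members are \emph{bases}. We use these
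standard facts \cite[Chapters 39, 41, 42]{Sch}.
\begin{enumerate}
\item[(M1)] Restrictions, direct sums, duals and unions of matroids are
matroids, and polynomial-time independence tests carry over to them. The
bases of the \emph{dual} are the complements of the bases. The \emph{union}
of $\F_1,\dots,\F_n$ consists of the sets $Y_1\cup\dots\cup Y_n$ with
$Y_j\in\F_j$.
\item[(M2)] Given independence tests for two matroids, a largest common
independent set can be found in polynomial time (Edmonds's matroid
intersection algorithm).
\item[(M3)] If a nonempty downward-closed family $\F$ is not a matroid, then
there are a set $S$ and distinct $i_1,i_2,i_3\notin S$ such that
$S\cup\{i_1,i_2\}$ and $S\cup\{i_3\}$ are in $\F$, while
$S\cup\{i_1,i_3\}$ and $S\cup\{i_2,i_3\}$ are not
\cite[Theorem~39.1]{Sch}.
\end{enumerate}

\section{A Relational Framework for Named Elections}\label{sec:framework}

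\paragraph{Queries and necessity.}
Fix distinct elections $e_1,\dots,e_k$ with rules $r_1,\dots,r_k$, and let
$[k]=\{1,\dots,k\}$. We abbreviate the atom $\textsc{Winner}(r_i,e_i,x)$
of~\cite{KKS} to $W_i(x)$. A \emph{conjunctive query} (CQ) is a finite set
of winner atoms and ordinary relational atoms, read as an existentially
quantified conjunction. Arguments are variables or constants, and relation
symbols may repeat. The preference relation and built-in comparisons do not
occur in queries. A \emph{UCQ} is a finite disjunction of CQs. An atom is
\emph{ground} if it has no variables, and a \emph{winner variable} is a
variable that occurs in a winner atom.

An input consists of a finite set $I_0$ of ordinary facts and, for each
$i\in[k]$, a partial profile $\bP_i$ over a nonempty candidate set $C_i$.
The sets $C_i$ may overlap. Completing the profiles determines the
relations $W_i$. For a fixed UCQ $q$, the problem $\Nec q$ asks whether $q$
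holds for all completions. It is in coNP, since a completion that falsifies
$q$ can be checked in polynomial time.

\paragraph{Worlds and reduced queries.}
Let $K$ be the set of constants of $q$. A \emph{world} is any finite set of
ordinary facts and winner facts. We regard each disjunct of $q$ as a world
whose variables are values outside $K$. A \emph{homomorphism} between
worlds is a map on values that fixes $K$ and preserves facts. Thus
$I\models q$ if and only if some disjunct has a homomorphism to $I$. We
call $q$ \emph{reduced} if:
\begin{enumerate}
\item[(R1)] every winner variable occurs in at least two atoms of its
disjunct;
\item[(R2)] there is no homomorphism between different disjuncts, and every
homomorphism from a disjunct to itself is an automorphism.
\end{enumerate}
Every UCQ can be effectively reduced without changing $\Nec q$. First
delete the winner atoms whose variable occurs in no other atom. These atoms
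are true because each election has a winner. Then apply the usual
minimization~\cite{CM,SY}: retract each disjunct onto its core, and discard
redundant disjuncts. This preserves (R1), because the two atoms containing
a winner variable have different relation symbols, and a retraction fixes
the surviving variables.

Two properties of a reduced $q$ will be used repeatedly. By (R2), no proper
subset of a disjunct satisfies $q$. By (R1), adding to a world one fact
$W_i(z)$ with a fresh value $z$ does not change the truth of $q$.

The \emph{Gaifman graph} of a disjunct has the variables as nodes, and
joins two of them if they share an atom. A disjunct is the conjunction of
its \emph{parts}. Each ground atom is a part, and so is the set of atoms
that meet a given connected component of the Gaifman graph.

\paragraph{Clones.}
The \emph{type} of a value $u$ in a world $I$ is $\{i: W_i(u)\in I\}$. For
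$u\notin K$, we \emph{clone} $u$ into a nonempty set $U$ of fresh values as
follows. Replace each ordinary fact containing $u$ by $|U|$ copies, one for
each $u'\in U$, with $u'$ in place of $u$. Then discard the winner facts of
$u$, and give each clone a prescribed type. Clonings of different values
commute.

\begin{lemma}\label{lem:clone}
After cloning $u$ in $I$, the truth of $q$ depends only on the downward
closure of the set of types given to the clones. Cloning does not change
the truth of ordinary CQs with constants in $K$. This includes ordinary CQs
with a free variable, when each clone is read as $u$.
\end{lemma}
\begin{proof}
Given two clonings with the same downward closure, map each clone in one of
them to a clone in the other whose type contains its own, and fix all other
values. This gives homomorphisms in both directions. For ordinary facts,
mapping all clones to $u$ is a homomorphism, and so is mapping $u$ to any
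chosen clone.
\end{proof}

For a nonempty family $\F\subseteq2^{[k]}$, let $I[u\to\F]$ be the world
with one clone of $u$ for each type in $\F$. We call $\F$ \emph{safe at
$(I,u)$} if $I[u\to\F]\not\models q$. By Lemma~\ref{lem:clone}, a family
that is maximal under inclusion among those safe at $(I,u)$ is downward
closed.

\medskip
We end this section by marking the overlap with earlier work. For one
plurality or veto election, the tractability of pairwise disconnected winner
variables, and the hardness of connected ones in the absence of self-joins,
go back to~\cite{KKS,KKT}. The hardness of $W(x)\land R(x)$ under the other
pure rules is due to~\cite{KKT}.\footnote{We summarize~\cite{KKT} without
having its full text at hand. None of our proofs depends on it.} Our
reductions use standard devices from the study of possible winners. These
are cyclically shifted votes that adjust scores, and votes that are
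undetermined only on a few consecutive positions~\cite{XC,BD,KKS,IKrank}.

\section{Complexity of Necessary Answers}\label{sec:complexity}

The classification refers to one property of rules and to several
properties of queries.

\begin{definition}
A \emph{ledge} of the $m$th vector of $r$ is a position $p$ with
$2\le p\le m-2$ and $r(m,p-1)=r(m,p)>r(m,p+1)$. The rule is
\emph{ledge-free} if none of its vectors has a ledge.
\end{definition}

Plurality, veto, Borda and $(2,1,\dots,1,0)$ are ledge-free, whereas
$t$-approval and $t$-veto with $t\ge2$ are not. A vector has a ledge exactly
when some repeated value exceeds at least two entries. Inserting entries
preserves this property. Hence a pure rule that is not ledge-free has a
ledge for all large $m$.

\begin{definition}
Let $q$ be a reduced UCQ.
\begin{itemize}
\item $q$ is \emph{admissible} if every ground atom $W_i(a)$ of $q$ for
which $r_i$ is neither plurality nor veto occurs in all disjuncts.
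\item $q$ is \emph{separated} if no disjunct has two distinct winner
variables in the same component of its Gaifman graph.
\item $q$ is \emph{matroidal} if, for every world $I$ and value $u\notin K$,
every maximal safe family at $(I,u)$ is a matroid.
\item Election $i$ is \emph{open} if $q$ has an atom $W_i(x)$ with $x$ a
variable.
\item An open election $i$ is \emph{tie-bound} if either (a) some ground
atom $W_i(a)$ occurs in all disjuncts, or (b) $q$ has no ground $W_i$-atom,
and $H/i\models q$ for every disjunct $H$ that mentions $W_i$. Here $H/i$ is
obtained from $H$ by merging the variables of its $W_i$-atoms into one and
deleting the resulting $W_i$-atom.
\end{itemize}
\end{definition}

Informally, in a tie-bound election a sole winner that is not named in the
query does not help to satisfy it.

\begin{theorem}[Dichotomy]\label{thm:main}
Let $r_1,\dots,r_k$ be pure rules, and let $q$ be a reduced admissible UCQ.
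Then $\Nec q$ is decidable in polynomial time if all of the following hold,
and is coNP-complete otherwise.
\begin{enumerate}
\item[(i)] $q$ is separated.
\item[(ii)] $q$ is matroidal.
\item[(iii)] For every open election $i$, either $r_i$ is plurality or veto,
or $r_i$ is ledge-free and $i$ is tie-bound.
\end{enumerate}
\end{theorem}

Conditions (i) and (iii) can be checked directly, once we know which rules
are plurality, veto or ledge-free. The next lemma deals with (ii). Note that
if $q$ is separated, then each part is ordinary, or is a ground winner atom,
or has the form
\begin{equation}\label{eq:part}
\exists x\,\Big(\varphi(x)\land\bigwedge_{i\in S}W_i(x)\Big),
\end{equation}
where $S\ne\emptyset$ and $\varphi$ is a possibly empty ordinary CQ with
free variable $x$.

\begin{lemma}\label{lem:matroidal}
It is decidable whether a reduced UCQ is matroidal. It is always matroidal
if $k\le2$, or if it is a separated CQ.
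\end{lemma}
\begin{proof}
Let $\F$ be a maximal safe family at $(I,u)$, and let $|q|$ be the number of
atoms of $q$. For each type $S\notin\F$, some disjunct maps into
$I[u\to\F\cup\{S\}]$. Apart from winner facts of clones, its image stems
from at most $|q|$ facts of $I$. Keep only these facts, over all $S$. Then
$\F$ is still safe and maximal. So it suffices to examine worlds with at
most $2^k|q|$ facts over the symbols of $q$. Up to renaming there are
finitely many.

If $k\le2$, then $\F$ is a matroid by (M3). If $q$ is a separated CQ, take
a part that is false in $I[u\to\F]$. Suppose that it has the
form~\eqref{eq:part} and that the clones satisfy $\varphi$. Then it stays
false exactly as long as no clone has a type containing $S$. By maximality,
$\F=\{S':S\not\subseteq S'\}$, which is a matroid. In every other case the
part stays false whatever clones are added, so $\F=2^{[k]}$.
\end{proof}

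\begin{corollary}\label{cor:cq}
Let the rules be pure, and let $q$ be a reduced CQ. Then $\Nec q$ is in
polynomial time if $q$ is separated and every open election either uses
plurality or veto, or uses a ledge-free rule and occurs in a ground winner
atom. Otherwise, $\Nec q$ is coNP-complete.
\end{corollary}
\begin{proof}
A CQ is admissible. Case (b) of being tie-bound cannot occur, since $q/i$
has no $W_i$-fact. Now apply Theorem~\ref{thm:main} and
Lemma~\ref{lem:matroidal}.
\end{proof}

\begin{example}
Corollary~\ref{cor:cq} gives Table~\ref{tab:cq} and the claims about $q_1$.
The only maximal safe family of $q_3$ consists of the types of size at most
one, and it is a matroid. That of $q_2$ contains $\{1,2\}$ as well, and it
is not a matroid. The query
\[
\big(W(x)\land R(x)\land W(y)\land R'(y)\big)\lor\big(R(z)\land R'(z)\big)
\]
illustrates case (b) of being tie-bound. It is tractable under Borda,
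although its first disjunct alone is coNP-complete. \qed
\end{example}

The next three subsections prove Theorem~\ref{thm:main}.

\subsection{Tractability Results}

\begin{theorem}\label{thm:easy}
If a reduced admissible UCQ $q$ and the rules $r_1,\dots,r_k$ satisfy
(i)--(iii), then $\Nec q$ is decidable in polynomial time.
\end{theorem}

The algorithm intersects two matroids. One describes which candidates can be
made to lose each election. The other describes which elections each
candidate may win while $q$ stays false. We first find the matroids in the
elections.

\begin{lemma}\label{lem:plurality}
Let the rule be plurality or veto. From a partial profile one can compute
polynomially many matroids, with polynomial-time independence tests, such
that a set $Y$ is independent in one of them if and only if all members of
$Y$ lose in some completion.
\end{lemma}
\begin{proof}
If the scoring vector is constant, take the matroid $\{\emptyset\}$.
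Otherwise, rescale its entries to $0$ and $1$. Fix a candidate $c$ and an
integer $s$ between $0$ and the number of voters. Call a completion
\emph{good} if $c$ wins in it with score $s$. Let $\F_{c,s}$ consist of the
sets whose members all lose in some good completion. Membership can be
tested by Theorem~\ref{thm:known}(c). It suffices to show that $\F_{c,s}$ is
a matroid whenever it is nonempty.

Let $Y$ and $Y'$ lose in good completions $\bT$ and $\bT'$, with score
functions $v$ and $v'$, and let $|Y|<|Y'|$. If some $y\in Y'\setminus Y$
loses in $\bT$, we are done. So assume that $v(y)=s>v'(y)$ for all such $y$.

Switching one voter from $\bT$ to $\bT'$ either changes no score or moves
one point from one candidate to another. In the second case, draw an arc in
that direction. At each candidate $z$, out-degree minus in-degree equals
$v(z)-v'(z)$. The arcs therefore decompose into cycles and paths, such that
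$\max(v(z)-v'(z),0)$ paths start at $z$ and $\max(v'(z)-v(z),0)$ paths end
at $z$. At least $|Y'\setminus Y|$ paths start in $Y'\setminus Y$.

Call a path \emph{bad} if it ends at some $z\in Y$ with $v(z)=s-1$. In that
case $v'(z)=s$, so $z\in Y\setminus Y'$ and no other path ends at $z$. Hence
at most $|Y\setminus Y'|<|Y'\setminus Y|$ paths are bad. Take a path that is
not bad, from some $y\in Y'\setminus Y$ to some $z$, and switch its voters.
The score of $y$ falls to $s-1$. The score of $z$ rises to
$v(z)+1\le v'(z)\le s$, and it stays below $s$ if $z\in Y$. No other score
changes, and $c\notin\{y,z\}$ because $v(c)=v'(c)$. Thus
$Y\cup\{y\}\in\F_{c,s}$.
\end{proof}

For the other ledge-free rules we obtain a matroid by comparing scores with
the peak, rather than with the winning score.

\begin{lemma}\label{lem:peak}
Let the rule be ledge-free. For every partial profile, the sets $Y$ whose
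members all score below the peak in some completion form a matroid with a
polynomial-time independence test.
\end{lemma}
\begin{proof}
First fix one vote. Call $Y$ \emph{demotable} if some completion of this
vote demotes all of $Y$. A \emph{prefix} is a set of candidates that is
upward closed in the vote. A position $p$ is a \emph{cut} if $p=m$ or
$r(m,p)>r(m,p+1)$. For a cut $p$, let $E_p$ be the set of candidates $c$ for
which $p$ is the least cut with $p\ge b(c)$. These sets partition the
candidates, and $c\in E_p$ is demoted exactly when it is ranked after
position $p$. Let $\mathcal D_p$ consist of the subsets of $E_p$ that are
disjoint from some prefix of size $p$.

We claim that $Y$ is demotable if and only if $Y\cap E_p\in\mathcal D_p$ for
every cut $p$. For the forward direction, use the first $p$ positions of a
completion that demotes $Y$. Conversely, for each cut $p$ choose a prefix
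$Q_p$ of size $p$ that avoids $Y\cap E_p$. Every $c\in Q_p$ has $b(c)\le p$,
so $Q_p$ also avoids $E_{p'}$ for all cuts $p'>p$. Therefore
$\bigcup_{p'\le p}Q_{p'}$ is a prefix of size at least $p$ that avoids
$Y\cap E_p$. These prefixes are nested, so some completion has all of them
as initial segments. That completion demotes $Y$.

Each $\mathcal D_p$ is nonempty and downward closed. We check that it is a
matroid. If $p\ge m-1$, its members have size at most one, which suffices.
If $p\le m-2$, then, since $p$ is not a ledge, either $p=1$ or $p-1$ is a
cut. Hence $b(c)=p$ for every $c\in E_p$. The set $\{d:d\succeq c\}$ is then
a prefix of size $p$ whose only member in $E_p$ is $c$. So $\mathcal D_p$
contains all proper subsets of $E_p$, and it is a uniform matroid.

By the claim, the demotable sets form the direct sum of the matroids
$\mathcal D_p$. A set $Y\subseteq E_p$ is in $\mathcal D_p$ exactly when at
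least $p$ candidates are neither in $Y$ nor below a member of $Y$. This is
a polynomial-time test.

Now consider the whole profile, and let $Z$ be the set of candidates whose
maximum score is the peak. A set $Y$ can be kept below the peak if and only
if $Y\cap Z$ is a union of demotable sets, one for each vote. The lemma
follows from (M1).
\end{proof}

\begin{lemma}\label{lem:unique}
Under any rule, if in some completion nobody attains the peak, then some
completion has a unique winner.
\end{lemma}
\begin{proof}
Any two linear extensions of a partial order are connected by swaps of
adjacent incomparable elements. Walk by such swaps from the given completion
to one in which the peak is attained. At some step the highest score
increases. That step raises the score of only one candidate, who is then the
unique winner.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:easy}]
For $\bX=(X_1,\dots,X_k)$ with $X_i\subseteq C_i$, let $I_0[\bX]$ be $I_0$
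together with the facts $W_i(c)$ for $c\in X_i$. Let $\U_i$ be the family of
subsets of $C_i$ that contain all winners of some completion of $\bP_i$. The
query is monotone, and the profiles are completed independently. So $q$ is
not necessary if and only if
\begin{equation}\label{eq:goal}
I_0[\bX]\not\models q\quad\text{for some }
\bX\in\U_1\times\dots\times\U_k.
\end{equation}

\emph{Step 1: the elections.}
For each $i$ we compute a polynomial list of matroids on $C_i$. The list
will be such that, in~\eqref{eq:goal}, we may replace $\U_i$ by the sets
that contain a basis of a listed matroid. For plurality and veto, we list
the duals of the matroids of Lemma~\ref{lem:plurality}.

For every other election, let $G_i$ be the set of constants $a$ such that
$W_i(a)$ occurs in $q$. By admissibility, these atoms occur in all
disjuncts. We first test, by Theorem~\ref{thm:known}(a), that all members of
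every such $G_i$ are necessary winners of election $i$. If one is not, then
$q$ is not necessary. So assume that every member of $\U_i$ contains $G_i$.
There are three cases.
\begin{itemize}
\item Election $i$ is not open. Then $q$ depends on $X_i$ only through
$X_i\cap G_i$. We list the matroid whose only basis is $G_i$.
\item Election $i$ is open, and every completion of $\bP_i$ attains the
peak. By (iii), $r_i$ is ledge-free, so we recognize this case by testing
$C_i$ in the matroid of Lemma~\ref{lem:peak}. The losers of any completion
are exactly the candidates below the peak. We list the dual of that matroid.
\item Election $i$ is open, and some completion misses the peak. By
Lemma~\ref{lem:unique}, $\U_i$ contains a singleton $\{u\}$. We again list
the matroid whose only basis is $G_i$. If $G_i\ne\emptyset$, this is exact,
because then $G_i=\{u\}$.

If $G_i=\emptyset$, then election $i$ is tie-bound by case (b). We must show
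that $X_i=\{u\}$ and $X_i=\emptyset$ give $q$ the same truth value, whatever
the other sets $X_j$ are. Suppose that a disjunct $H$ maps into the world
with $X_i=\{u\}$. If $H$ does not mention $W_i$, it also maps into the world
with $X_i=\emptyset$. If it does, the variables of its $W_i$-atoms are all
sent to $u$, so $H/i$ maps into the world with $X_i=\emptyset$. Since
$H/i\models q$, that world satisfies $q$.
\end{itemize}
Each replacement is valid for arbitrary sets $X_j$ with $j\neq i$, so the
replacements can be made one after another.

\emph{Step 2: the query.}
Let $C=\bigcup_iC_i$. Call a set $\Phi$ of parts \emph{blocking} if it
contains a part of every disjunct, and all its ordinary parts are false in
$I_0$. For $c\in C$, let $\F_{\Phi,c}$ consist of the types $S'\subseteq[k]$
such that
\begin{itemize}
\item $\Phi$ contains no ground atom $W_i(c)$ with $i\in S'$, and
\item $\Phi$ contains no part~\eqref{eq:part} with $S\subseteq S'$ and
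$I_0\models\varphi(c)$.
\end{itemize}
These families are downward closed and computable in polynomial time. All
parts of a blocking $\Phi$ are false in $I_0[\bX]$ if and only if the type
of every $c\in C$ belongs to $\F_{\Phi,c}$.

The algorithm runs through all of the following choices:
\begin{enumerate}
\item a blocking $\Phi$ such that $\F_{\Phi,c}$ is a matroid for every
$c\in C\setminus K$;
\item a type $S_c\in\F_{\Phi,c}$ for every $c\in C\cap K$;
\item a listed matroid $N_i$ for every election $i$.
\end{enumerate}
Since $q$ and $k$ are fixed, there are polynomially many choices. Each
defines two matroids on $\{(i,c):c\in C_i\}$. The first is the direct sum of
the $N_i$. In the second, a set $E$ is independent if $\{i:(i,c)\in E\}$
belongs to $\F_{\Phi,c}$ for each $c\in C\setminus K$, and is a subset of
$S_c$ for each $c\in C\cap K$. Using (M2), we test whether some basis of the
first matroid is independent in the second. We answer ``not necessary''
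exactly if some test succeeds.

\emph{Step 3: correctness.}
A successful test yields bases $X_i$ of the $N_i$ for which all parts of
$\Phi$ are false. Then $I_0[\bX]\not\models q$, and the answer is correct.

Conversely, suppose that $I_0[\bX]\not\models q$, where each $X_i$ contains
a basis of a listed $N_i$. By monotonicity we may assume that $X_i$ is this
basis. We must find a blocking set that passes the restriction in the first
choice. For $c\in C\setminus K$, let $\F_c$ initially contain just the type
of $c$. Let $J$ arise from $I_0[\bX]$ by cloning every such $c$ according to
$\F_c$. Add types to the families, one at a time, for as long as this can be
done with $J\not\models q$. At the end, each $\F_c$ is a maximal safe family
at $(I,c)$, where $I$ is the world in which all the other clonings have been
performed. By (ii), each $\F_c$ is a matroid.

Let $\Phi$ be the set of parts that are false in the final $J$. By
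Lemma~\ref{lem:clone}, $\Phi$ is blocking, the type of each $c\in C\cap K$
lies in $\F_{\Phi,c}$, and $\F_c\subseteq\F_{\Phi,c}$ for each
$c\in C\setminus K$. For the latter $c$, adding a clone with any type in
$\F_{\Phi,c}$ keeps all parts of $\Phi$ false, and so keeps $q$ false.
Maximality gives $\F_{\Phi,c}=\F_c$. Hence the algorithm considers $\Phi$,
together with the types of the constants and the matroids $N_i$. For that
choice, $\bX$ shows that the test succeeds.
\end{proof}

\subsection{Hardness for All Scoring Rules}

\begin{theorem}\label{thm:allhard}
Let $q$ be a reduced UCQ that is not separated or not matroidal. Then
$\Nec q$ is coNP-complete for all nontrivial rules $r_1,\dots,r_k$, pure or
not, even if every vote leaves at most one pair of candidates uncompared.
\end{theorem}

In particular, $W(x)\land R(x,y)\land W(y)$ is hard for every nontrivial
rule. For the proof we prepare a source problem and a way to control the
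winners.

A CNF formula with nonempty clauses is \emph{split} if its clauses are
divided into groups $\Gamma_1,\Gamma_2,\Gamma_3$ as follows. All literals in
$\Gamma_1$ and $\Gamma_2$ are positive, all literals in $\Gamma_3$ are
negative, and each variable occurs at most once in each group.

\begin{lemma}\label{lem:split}
Satisfiability of split formulas is NP-hard.
\end{lemma}
\begin{proof}
Take a CNF formula with clauses numbered $1,\dots,N$. Replace each variable
$v$ by variables $v_h$ and $\bar v_h$ for $1\le h\le N$. Put
$v_h\lor\bar v_h$ in $\Gamma_2$ and $\neg\bar v_h\lor\neg v_{h+1}$ in
$\Gamma_3$, with indices modulo $N$. These clauses express the cycle of
implications $v_{h+1}\Rightarrow\neg\bar v_h\Rightarrow v_h$. They hold
exactly when all $v_h$ have the same value and all $\bar v_h$ have the
opposite one. Finally, put the $h$th original clause in $\Gamma_1$, writing
$v_h$ for $v$ and $\bar v_h$ for $\neg v$.
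\end{proof}

We adjust scores by two operations, each of which appends total votes. To
\emph{equalize} a completion, append the $m-1$ nontrivial cyclic shifts of
each of its rankings. All candidates then have the same score in that
completion. To \emph{transfer} $r(m,p)-r(m,p')$ points from $z$ to $c$,
where $p<p'$, take a ranking with $z$ at $p$ and $c$ at $p'$. Append its
$m-1$ nontrivial cyclic shifts, and the ranking itself with $z$ and $c$
interchanged. Apart from an amount added to all scores, this moves the
stated number of points from $z$ to $c$.

\begin{lemma}\label{lem:balance}
Let a partial profile over $C$ and a set $Z\subsetneq C$ be given, where
$m=|C|$ and $r(m,1)>r(m,m)$. In polynomial time one can append total votes
so that all members of $Z$ have the same maximum score, and all other
candidates have a smaller one.
\end{lemma}
\begin{proof}
Pick $z\in C\setminus Z$, and equalize any completion. We measure scores
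relative to the common score in that completion, ignoring amounts added to
everyone. Let $g(c)$ be the maximum score of $c$ at this point. It is a sum
of differences of score values, one for each original vote. For each
$c\ne z$, transfer $\sum_{d\ne c}g(d)$ points from $z$ to $c$, one
difference at a time. Now each $c\ne z$ has maximum score $\sum_dg(d)$, and
$z$ has at most this. Finally, transfer $r(m,1)-r(m,m)$ points from $z$ to
each member of $Z$.
\end{proof}

A \emph{window vote} places a partially ordered set of candidates, its
\emph{window}, on consecutive positions, and gives every other candidate a
fixed position. It can demote only members of its window. We \emph{stage} an
election with a given set of \emph{contenders} and given windows as follows.
Add a fresh candidate $w$ that lies in no window. Add at least one fresh
\emph{filler} candidate, and enough of them to make $m$ as large as the rule
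requires. Create a vote for each window, and apply Lemma~\ref{lem:balance}
with $Z$ consisting of $w$ and the contenders.

The candidate $w$ is never demoted. So in every completion the winners are
$w$ and the contenders that nobody demotes. By (R1), the winner fact of $w$
does not affect $q$, and we ignore it. Fresh candidates of different
elections are distinct.

Both cases of Theorem~\ref{thm:allhard} use the same reduction. Given a
split formula, we shall construct a world $J$ and, for each of its variables
$t$, three winner facts $t^1,t^2,t^3\notin J$, called \emph{tokens}. All
tokens are distinct, and tokens with the same superscript belong to the same
election. A set of tokens is \emph{consistent} if for no $t$ does it contain
$t^3$ together with $t^1$ or $t^2$.

\begin{lemma}\label{lem:tokens}
Let $q$ be reduced. Suppose that $J$ and the tokens can be computed in
polynomial time so that, for every set $X$ of tokens,
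$J\cup X\not\models q$ if and only if $X$ is consistent. Then the conclusion
of Theorem~\ref{thm:allhard} holds for $q$.
\end{lemma}
\begin{proof}
The \emph{tokens of a clause} $\gamma\in\Gamma_\ell$ are the facts $t^\ell$
for the variables $t$ of $\gamma$. They have the form
$W_i(c_1),\dots,W_i(c_s)$ for a single election $i$. Different clauses have
disjoint sets of tokens.

Use the ordinary facts of $J$ as $I_0$. Stage election $i$ with the
contenders $c$ for which $W_i(c)$ is in $J$ or is a token of a clause. For
each clause as above and each $h<s$, add a window in which $c_h$ and
$c_{h+1}$ are uncompared. Place it at positions $p,p+1$ with
$r_i(m,p)>r_i(m,p+1)$. This vote demotes exactly one of the two candidates.
The $s-1$ votes of the clause thus leave at least one $c_h$ undemoted. For
any chosen $h$, they can demote exactly the other $s-1$ candidates: each
vote demotes the member of its pair that is farther from $c_h$ in the list.

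It follows that every completion yields a world $J\cup X$ in which $X$
contains a token of each clause. Moreover, every $X$ formed by picking
exactly one token from each clause arises in this way.

If the formula is satisfiable, pick in each clause the token of a true
literal. This set is consistent, so $q$ is not necessary. Conversely, let a
completion falsify $q$, so that its set $X$ is consistent. Make $t$ false
exactly if $t^3\in X$. Then every token in $X$ corresponds to a true
literal, and all clauses are satisfied.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:allhard}]
We verify the hypothesis of Lemma~\ref{lem:tokens}.

\emph{Suppose that $q$ is not separated.} Some disjunct $H$ has atoms
$W_i(x)$ and $W_j(y)$, where $x\ne y$ lie in one component $B$ of the
Gaifman graph. We allow $i=j$. Delete these two atoms from $H$, and keep the
atoms that have no variable in $B$. Replace the remaining atoms by one copy
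for each formula variable $t$, renaming each $z\in B$ to $z_t$. Then clone
each $x_t$ into two values $x_t^1,x_t^2$ of the same type as $x_t$. This
defines $J$. The tokens are
\[
t^1=W_i(x_t^1),\qquad t^2=W_i(x_t^2),\qquad t^3=W_j(y_t).
\]
If $X$ is inconsistent at $t$, then $H$ maps into $J\cup X$ using copy $t$.

Conversely, let $h$ map some disjunct $H'$ into $J\cup X$. Erasing the
indices is a homomorphism $\pi:J\cup X\to H$. By (R2), $H'=H$, and
$\alpha=\pi\circ h$ is an automorphism. Hence $g=h\circ\alpha^{-1}$ is a
homomorphism from $H$ to $J\cup X$ with $\pi\circ g=\mathrm{id}$. That is,
$g$ sends each $z\in B$ to a copy of $z$. No fact contains copies with
different indices $t$, and $B$ is connected. So all of $g(B)$ has the same
index $t$. The images of $W_i(x)$ and $W_j(y)$ are therefore one of
$t^1,t^2$, and $t^3$. Neither image is in $J$, so $X$ is inconsistent.

\emph{Suppose that $q$ is not matroidal.} Fix a maximal safe family $\F$ at
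some $(I,u)$ that is not a matroid, and take $S,i_1,i_2,i_3$ from (M3). Let
$J$ be $I[u\to\F]$ with a further clone $u_t$ of type $S$ for each $t$. Put
$t^\ell=W_{i_\ell}(u_t)$. Since $\F$ is downward closed, $X$ is consistent
exactly when all $u_t$ have types in $\F$ in the world $J\cup X$. If they
do, then $q$ is false by Lemma~\ref{lem:clone}. If they do not, then the
types of the clones form a proper superset of $\F$, and $q$ is true by
maximality and Lemma~\ref{lem:clone}.
\end{proof}

\subsection{Hardness Beyond Plurality and Veto}

\begin{theorem}\label{thm:rulehard}
Let $q$ be a reduced UCQ, and let $i$ be an open election whose rule $r_i$
is pure. Then $\Nec q$ is coNP-complete in each of these cases:
\begin{enumerate}
\item[(a)] $r_i$ is not ledge-free;
\item[(b)] $r_i$ is neither plurality nor veto, $q$ is admissible, and $i$
is not tie-bound.
\end{enumerate}
\end{theorem}
\begin{proof}
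We first find a world $I$ and a value $u\notin K$ with $I\not\models q$ and
$I\cup\{W_i(u)\}\models q$. In case (a), take a disjunct with an atom
$W_i(u)$, where $u$ is a variable, and delete this atom. In case (b), $q$
has no ground $W_i$-atom, since by admissibility such an atom would make $i$
tie-bound. So $H/i\not\models q$ for some disjunct $H$ that mentions $W_i$.
Take $I=H/i$, and let $u$ be the merged variable. In this case $I$ has no
$W_i$-facts.

For a nonempty set $A$ of fresh values, let $J$ be obtained by cloning $u$
into $A$, with every clone keeping the type of $u$. By
Lemma~\ref{lem:clone}, for all $X\subseteq A$,
\begin{equation}\label{eq:some}
J\cup\{W_i(c):c\in X\}\models q\quad\Longleftrightarrow\quad X\ne\emptyset.
\end{equation}
We use the ordinary facts of $J$ as $I_0$. Each election $j\ne i$ is staged
without windows, with contenders $\{c:W_j(c)\in J\}$. It remains to choose
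$A$ and to construct election $i$.

(a) Given a split formula, let $A$ be its set of clauses. For a variable
$t$, let $\gamma_t^\ell$ be the clause of $\Gamma_\ell$ that contains $t$,
or a fresh filler if there is none. Let $f_t$ be another fresh filler. Stage
election $i$ with contenders $A\cup\{c:W_i(c)\in J\}$, using enough fillers
that the scoring vector has a ledge $p$. For each $t$, use a window on
positions $p-1,\dots,p+2$ whose only comparisons are
\[
\gamma_t^1\succ\gamma_t^2\qquad\text{and}\qquad\gamma_t^3\succ f_t.
\]
(Similar votes occur in the reduction for $2$-approval in~\cite{XC}.) Each
of the four candidates can reach position $p-1$ or $p$, and these positions
carry the same score. So the vote demotes exactly the two that come last.
The possible demoted pairs are
\[
\{\gamma_t^1,\gamma_t^2\},\qquad\{\gamma_t^3,f_t\},\qquad
\{\gamma_t^2,f_t\}.
\]
Given a satisfying assignment, choose the first pair for true variables and
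the second pair for false ones. This demotes every clause. Conversely, if a
completion demotes every clause, make $t$ false exactly when its vote
demotes $\gamma_t^3$. This assignment satisfies the formula.
By~\eqref{eq:some}, $q$ is necessary if and only if the formula is
unsatisfiable.

(b) We reduce from the problem of Theorem~\ref{thm:known}(b). Take a profile
over a set $C$ of at least two candidates, renamed to be fresh values, and a
candidate $c^*\in C$. Use this profile for election $i$, and let
$A=C\setminus\{c^*\}$. The world $J$ has no $W_i$-facts, and the fact
$W_i(c^*)$ is irrelevant by (R1). By~\eqref{eq:some}, a completion falsifies
$q$ exactly when $c^*$ is its unique winner.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If (i)--(iii) hold, apply Theorem~\ref{thm:easy}. If (i) or (ii) fails,
apply Theorem~\ref{thm:allhard}. If (iii) fails, then some open election has
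a rule other than plurality and veto, and either this rule has a ledge or
the election is not tie-bound. Theorem~\ref{thm:rulehard} covers both cases.
\end{proof}

\subsection{No Dichotomy for Unrestricted Unions}

The Exponential Time Hypothesis (ETH)~\cite{IP} implies that 3-SAT with
$\nu$ variables cannot be solved in time $2^{o(\nu)}$. Under this
hypothesis, the dichotomy fails for the simplest inadmissible query.

\begin{theorem}\label{thm:eth}
Assume ETH, and let $a,b$ be distinct constants. There is a pure rule for
which $\Nec{W(a)\lor W(b)}$ is neither decidable in polynomial time nor
coNP-hard.
\end{theorem}
\begin{proof}
Exact Cover by 3-Sets is NP-complete even if each element lies in at most
three sets \cite[problem SP2]{GJ}. Since 3-SAT reduces to it in polynomial
time, ETH provides an integer $d\ge1$ such that instances with $N$ elements
cannot be solved in time $2^{O(N^{1/d})}$.

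Define positive integers $g_1,g_2,\dots$ in blocks
$g_{2^t},\dots,g_{2^{t+1}-1}$, for $t\ge0$. If $(t^d+1)^3\le2^t$, block $t$
lists the positive integers below $2^{t^d}$ that have at most three ones in
binary, and is padded with ones. Every other block consists of ones. Let
$r(m,p)=g_1+\dots+g_{m-p}$. This rule is pure and computable in polynomial
time, and its entries are at most $m\,2^{(\log_2m)^d}$.

The query is not necessary exactly when, in some completion, some candidate
$c$ beats both $a$ and $b$. (If $a$ or $b$ is not a candidate, omit it.) For
each $c$, Theorem~\ref{thm:known}(d) lets us list the score triples that
each vote can give to $a,b,c$. Dynamic programming over the votes, as
in~\cite{IKtop}, then lists the attainable triples of total scores. By the
bound on the entries, this takes quasi-polynomial time. So coNP-hardness
would contradict ETH.

Now take an instance of the covering problem with elements $0,\dots,N-1$.
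Give each set $Q$ the weight $\sum_{e\in Q}4^e$, and let
$\tau=\sum_{e<N}4^e$. Adding weights causes no carries in base four. Hence a
subfamily is an exact cover if and only if its weight is $\tau$. For a
suitable $m=2^{O(N^{1/d})}$ with $m\ge4$, all these weights and all $4^e$
with $e<N$ occur among $g_1,\dots,g_{m-1}$. They are thus differences of
adjacent entries of the $m$th vector.

Use $m$ candidates, among them $a,b,c,z$. For each set, create a window vote
in which $a$ and $b$ are uncompared, at adjacent positions whose scores
differ by the weight of the set. Equalize the completion in which $b$ always
precedes $a$. Then transfer $2\tau$ points to $b$ and $\tau+1$ points to
$c$, all from $z$, in amounts of the form $4^e$.

In a completion, let $\sigma$ be the total weight of the votes in which $a$
precedes $b$, among the window votes. Up to a common additive term, the
scores of $a,b,c$ are $\sigma$, $2\tau-\sigma$ and $\tau+1$, and all other
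scores are at most $0$. So $a$ and $b$ both lose exactly when
$\sigma=\tau$. A polynomial-time algorithm for necessity would therefore
solve the covering problem in time $2^{O(N^{1/d})}$, contrary to the choice
of $d$.
\end{proof}

\section{Concluding Remarks}

We have classified necessity for all conjunctive queries, and all admissible
unions, over named elections with one pure scoring rule each. A reduced
admissible query can be hard for three reasons. It may connect two winner
variables. It may constrain the elections won by one candidate in a way that
is not a matroid. Or it may ask about unnamed winners under a rule other
than plurality and veto. The third reason disappears precisely when the rule
is ledge-free and the election is tie-bound.

Some cases remain open. The rule in Theorem~\ref{thm:eth} has
superpolynomial scores, so a dichotomy for all unions may still hold for
rules with polynomial scores, such as Borda. The framework of~\cite{KKS}
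also allows a query to quantify over elections, to apply several rules to
the same ballots, and to refer to the ballots themselves. Our classification
does not cover these features.

\begin{thebibliography}{99}

\bibitem{BR} D.~Baumeister and J.~Rothe. Taking the final step to a full
dichotomy of the possible winner problem in pure scoring rules.
\emph{Information Processing Letters}, 112(5):186--190, 2012.

\bibitem{BD} N.~Betzler and B.~Dorn. Towards a dichotomy for the possible
winner problem in elections based on scoring rules. \emph{Journal of
Computer and System Sciences}, 76(8):812--836, 2010.

\bibitem{CM} A.~K. Chandra and P.~M. Merlin. Optimal implementation of
conjunctive queries in relational data bases. In \emph{STOC}, 1977.

\bibitem{GJ} M.~R. Garey and D.~S. Johnson. \emph{Computers and
Intractability}. Freeman, 1979.

\bibitem{IKtop} A.~Imber and B.~Kimelfeld. The complexity of determining the
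necessary and possible top-$k$ winners in partial voting profiles.
arXiv:2002.09212, 2020.

\bibitem{IKrank} A.~Imber and B.~Kimelfeld. Computing the extremal possible
ranks with incomplete preferences. arXiv:2005.08962, 2020.

\bibitem{IP} R.~Impagliazzo and R.~Paturi. On the complexity of $k$-SAT.
\emph{Journal of Computer and System Sciences}, 62(2):367--375, 2001.

\bibitem{KKS} B.~Kimelfeld, P.~G. Kolaitis, and J.~Stoyanovich.
Computational social choice meets databases. In \emph{IJCAI}, 2018. Extended
version: arXiv:1805.04156.

\bibitem{KKT} B.~Kimelfeld, P.~G. Kolaitis, and M.~Tibi. Query evaluation in
election databases. In \emph{PODS}, 2019.

\bibitem{KL} K.~Konczak and J.~Lang. Voting procedures with incomplete
preferences. In \emph{IJCAI Multidisciplinary Workshop on Advances in
Preference Handling}, 2005.

\bibitem{SY} Y.~Sagiv and M.~Yannakakis. Equivalences among relational
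expressions with the union and difference operators. \emph{Journal of the
ACM}, 27(4):633--655, 1980.

\bibitem{Sch} A.~Schrijver. \emph{Combinatorial Optimization: Polyhedra and
Efficiency}. Springer, 2003.

\bibitem{XC} L.~Xia and V.~Conitzer. Determining possible and necessary
winners given partial orders. \emph{Journal of Artificial Intelligence
Research}, 41:25--67, 2011.

\end{thebibliography}

\end{document}
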